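# TAME MONOTONE COMPACTIFICATIONS OF COMPLEMENTARITY PROBLEMS IN TWO OR MORE VARIABLES NEED AN A PRIORI BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani and Martínez reduce a monotone complementarity problem to a monotone variational inequality problem (VIP) on a simplex, provided that a bound for a solution is known. It is proved that this information cannot be dispensed with in a wide class of reductions. We consider procedures that, given any continuously differentiable monotone operator $F$, evaluate it at finitely many points and then define a continuous monotone operator on a compact convex set. The new operator is given by a continuous tame (for instance, semialgebraic) formula containing any finite number of nested evaluations of $F$. On any unbounded closed convex domain with interior in $\mathbb R^n$, $n\ge2$, every such procedure assigns the same compact problem to two strongly monotone problems whose solutions are arbitrarily far apart. Under a nondegeneracy condition, the continuous formulas with one evaluation that preserve monotonicity are also classified. Each is the homogeneous model of Andersen and Ye, up to an affine substitution and a fixed monotone term.

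**Key words.** variational inequalities, complementarity, compactification, homogeneous model, lower bounds

**AMS subject classifications.** 90C33, 47H05, 03C64

## 1. Introduction.

We study the information that is needed to replace a monotone problem on an unbounded domain by a monotone problem on a compact one. For a closed convex set $\Omega\subset\mathbb R^n$, the problem $VIP(F,\Omega)$ asks for $x\in\Omega$ such that $\langle F(x),x'-x\rangle\ge0$ for all $x'\in\Omega$. The case $\Omega=\mathbb R^n_+$ is the nonlinear complementarity problem (NCP).

Andreani and Martínez [2] add the constraint $\sum_i x_i\le M$ to a monotone NCP and obtain a monotone VIP on a simplex. They then reformulate this VIP as a minimization problem with bounded level sets whose stationary points are solutions. In [3] they use a box instead. Both reductions preserve continuity and monotonicity, but the user must supply a bound that some solution satisfies strictly.

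A one-dimensional example suggests that the bound is superfluous. For a monotone NCP with $n=1$, put

$$G(z)=\frac{F(x)}{1+|F(x)|},\qquad x=\frac z{1-z},\qquad 0\le z<1. \tag{1.1}$$

This function is bounded and nondecreasing, so it extends continuously to $[0,1]$. A point $z<1$ solves $VIP(G,[0,1])$ exactly when $x$ solves the NCP. The point $z=1$ is a solution only if $F\le0$ on $\mathbb R_+$, and then the solution set of the NCP is empty or unbounded.

The change of variables in (1.1) has a well-known counterpart in $\mathbb R^n$, the homogeneous model of Andersen and Ye [1]:

$$G(u,\tau)=\bigl(\tau F(u/\tau),\,-\langle u,F(u/\tau)\rangle\bigr),\qquad u\ge0,\ \tau>0. \tag{1.2}$$

This operator is monotone, needs no bound, and can be restricted to a simplex. However, it is unbounded near $\tau=0$ even for $F(x)=x$. O'Donoghue [11] completes it at $\tau=0$, for linear problems, by a set-valued operator. The results of [2] apply to neither operator. One might hope to repair (1.2) by damping $F$ as in (1.1), possibly with additional variables, preliminary evaluations of $F$, or nested evaluations such as $F(x-F(x))$.

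We prove that, for $n\ge2$, no continuous tame formula in finitely many values of $F$ can do so. If such a formula always produces a bounded monotone operator, then it contains a hidden bound $M$. More precisely, on tame Lipschitz strongly monotone operators with finitely many values prescribed, it ignores $F$ outside a ball of radius $M$ and a set of dimension at most one (Theorem 4.2). So the compact problem does not determine the solution, even approximately (Theorem 4.3).

Earlier work on such transformations, including [1, 2, 3, 11] and the calculus of Juditsky and Nemirovski [9], gives constructions. We know of no earlier lower bound for them. The closest result in spirit is that of Ryu [12], who classifies frugal resolvent splittings and proves that some cannot exist. Fractional linear maps, which appear in our Theorem 5.1, also describe the order isomorphisms of convex functions [4]. They preserve infinitesimal rigidity by the Darboux–Sauer theorem [8]. Our proofs borrow Minty's correspondence between monotone and nonexpansive maps [10], the rank-one compatibility condition for piecewise affine maps (see [5]), and the classical gliding hump argument.

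Section 2 defines the class of reductions and shows which bounds can be avoided. Section 3 describes the local form of a formula that preserves monotonicity. The lower bound is proved in section 4, and formulas with one evaluation are classified in section 5. Section 6 discusses the hypotheses.

## 2. Compactification schemes.

A set or map is called *tame* if it is definable in a fixed o-minimal expansion of the real field. The reader may take this to mean semialgebraic. A larger admissible class also contains $\exp$, $\log$, $\arctan$, and real powers. Tameness is preserved by first-order constructions. We use the following facts [6, 7].

(T1) A tame set has finitely many connected components, and it is nowhere dense if its interior is empty. If a tame subset of $\mathbb R^a\times\mathbb R^b$ is nowhere dense, so are its fibers over a dense open subset of $\mathbb R^a$.

(T2) A tame map on an open set is $C^2$ on a dense open tame subset. If it is $C^1$ and its derivative has rank at most one, then the closure of its image has dimension at most one.

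(T3) Given finitely many tame subsets of $\mathbb R^a\times\mathbb R^b$, there are finitely many disjoint open tame sets (*cells*) with dense union, each contained in or disjoint from each given set, whose fibers over $\mathbb R^a$ are connected.

A *scheme* consists of a compact convex set $K\subset\mathbb R^N$ with nonempty interior $K^\circ$ and continuous tame maps

$$q_j:K^\circ\times(\mathbb R^n)^{j-1}\to\mathbb R^n\quad(j=1,\dots,k),\qquad T:K^\circ\times(\mathbb R^n)^k\to\mathbb R^N.$$

It transforms $F:\mathbb R^n\to\mathbb R^n$ into

$$G_F(z)=T(z,y_1,\dots,y_k),\qquad y_j=F\bigl(q_j(z,y_1,\dots,y_{j-1})\bigr). \tag{2.1}$$

We call $(z,y)$ the *run* of $F$ at $z$. The integers $N$ and $k$ are arbitrary. The canonical simplex $\mathcal S_m\subset\mathbb R^m$ is covered by working in its affine hull and keeping the tangential component of the operator. As in (1.1), the formula need not make sense on the boundary of $K$.

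A *compactification procedure* is a deterministic rule that, given any monotone $C^1$ operator $F$, evaluates it at finitely many points and returns a scheme that depends only on the answers. The operator $G_F$ must extend to a continuous monotone operator on $K$. The preliminary points, their number, and the scheme may depend on the answers in an arbitrary way.

The reduction of [2] is such a procedure for each fixed $M$, with $k=1$. Before turning to the lower bound, we record two simple variations of (1.2) that need no $M$. The first shows that the difficulty lies in the growth of $F$.

THEOREM 2.1. *Let $F$ be continuous, monotone, and bounded on $\mathbb R^n_+$. Then* (1.2) *extends to a continuous monotone operator on $\mathcal S_{n+1}$. If the solution set of the NCP is nonempty and bounded, then every solution $(u,\tau)$ of $VIP(G,\mathcal S_{n+1})$ has $\tau>0$, and $u/\tau$ solves the NCP.*

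*Proof.* For $z=(\tau x,\tau)$ and $z'=(\tau'x',\tau')$ we have

$$\langle G(z)-G(z'),z-z'\rangle=\tau\tau'\langle F(x)-F(x'),x-x'\rangle\ge0. \tag{2.2}$$

Let $\sigma(u)=\sup_{a\ge0}\langle u,F(a)\rangle$. For every $a\ge0$,

$$\sigma(u)\ge\langle u,F(u/\tau)\rangle\ge\langle u,F(a)\rangle+\tau\langle a,F(u/\tau)-F(a)\rangle.$$

So $G(u,0)=(0,-\sigma(u))$ is a continuous extension. Since $\langle G(z),z\rangle=0$, a point $z$ solves the VIP exactly when $G(z)\ge0$. For $\tau>0$ this says that $u/\tau$ solves the NCP. For $\tau=0$ it says that $\sigma(u)\le0$. In that case, any solution $x^*$ of the NCP satisfies $\langle F(a),a-x^*-tu\rangle\ge0$ for all $a\ge0$ and $t\ge0$. By Minty's lemma, all the points $x^*+tu$ are then solutions, a contradiction. $\square$

In [2, section 6], general constraints are handled by compactifying the KKT system, which requires a bound for the multipliers. For polytopes this bound can be avoided. After an affine change of variables, a polytope with interior has the form $\Omega=\{x\in\mathcal S_m\mid Ax\le0\}$, where $A$ has $p$ rows and $A\bar x<0$ for some $\bar x\in\mathcal S_m$. For $(u,w)\in\mathcal S_{m+p}$, put $\tau=\sum_i u_i$, $x=u/\tau$, and

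$$G(u,w)=\bigl(\tau F(x)-\langle u,F(x)\rangle\mathbf 1+A^Tw,\ -Au\bigr).$$

Here $\mathbf 1=(1,\dots,1)$, and the terms containing $F$ are zero when $u=0$.

THEOREM 2.2. *If $F$ is continuous and monotone on $\mathcal S_m$, then so is $G$ on $\mathcal S_{m+p}$. Every solution of $VIP(G,\mathcal S_{m+p})$ has $\tau>0$, and $x$ solves $VIP(F,\Omega)$.*

*Proof.* Continuity holds because $F$ is bounded on $\mathcal S_m$. The identities (2.2) and $\langle G(z),z\rangle=0$ hold again, so solutions satisfy $G(u,w)\ge0$. If $u=0$, then $A^Tw\ge0$, which contradicts $\langle w,A\bar x\rangle<0$. Hence $\tau>0$ and $x\in\Omega$. For $x'\in\Omega$, the inner product of the first block of $G$ with $x'$ gives $\tau\langle F(x),x'-x\rangle\ge-\langle w,Ax'\rangle\ge0$. $\square$

## 3. Local form of monotone schemes.

Let $n\ge2$ and fix a strictly monotone operator $F_0$ on $\mathbb R^n$. For a finite set $E$, let $\mathcal F(E)$ be the set of strongly monotone $C^1$ operators that coincide with $F_0$ on $E$. The set $E$ represents the preliminary evaluations. We fix a scheme such that

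$$G_F\text{ is monotone on }K^\circ\text{ for all }F\in\mathcal F(E). \tag{3.1}$$

This assumption persists if $E$ is enlarged.

A finite list of pairs $(a_i,b_i)$ is called *strict* if $\langle b_i-b_j,a_i-a_j\rangle>0$ whenever $i\ne j$.

LEMMA 3.1. *Every strict list lies on the graph of a strongly monotone $C^1$ operator.*

*Proof.* For small $\gamma>0$, the map $a_i\mapsto a_i-\gamma b_i$ has Lipschitz constant less than one. By Kirszbraun's theorem, it extends to $\mathbb R^n$ with the same constant. Mollify the extension, and restore its values at the $a_i$ by adding small multiples of fixed bump functions. This gives a smooth contraction $H$, and $(I-H)/\gamma$ is the required operator. $\square$

Next, we remove redundant evaluations. We regard all the $q_j$ as maps on $K^\circ\times(\mathbb R^n)^k$.

LEMMA 3.2. *After adding finitely many points to $E$, one can replace $q_1,\dots,q_k,T$ by tame, possibly discontinuous, maps with the following properties. The operator $G_F$ is unchanged whenever $F=F_0$ on $E$. No $q_j$ is constant on a nonempty open set, and no two of the $q_j$ coincide on such a set.*

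*Proof.* We treat $j=1,\dots,k$ in order. By (T1), only finitely many values are taken by $q_j$ throughout a nonempty open set. Add them to $E$. Let $Y$ be the set where $q_j\in E$ or $q_j=q_i$ for some $i<j$. On $Y$, the value $F(q_j)$ is a known tame function of $(z,y_1,\dots,y_{j-1})$. On that set, substitute this function for $y_j$ in $q_{j+1},\dots,q_k,T$.

The $j$th evaluation is now unused on $Y$, and we redefine $q_j=z_1e_1+v$ there, where $e_1$ is the first coordinate vector. By (T1), all but finitely many $v\in\mathbb R^n$ make this map differ from each earlier $q_i$ somewhere in every nonempty open set. We choose such a $v$. Every nonempty open set meets the interior of $Y$ or of its complement, so the new $q_j$ has the required properties. The earlier maps are not affected. $\square$

From now on, $E$, $q_j$, $T$, and runs refer to this modified scheme. Since $G_F$ has not changed, $G_F(z)$ is still jointly continuous in $z$ and $F$ when $F$ varies in a finite-dimensional affine family of continuous operators equal to $F_0$ on $E$.

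Let $W$ be the tame set of points $(z,y)$ for which the pairs $(q_j,y_j)$, $1\le j\le k$, and $(e,F_0(e))$, $e\in E$, form a strict list. Write $A_j=\partial_{y_j}T$. By (T2) and (T3), $W$ is covered, up to a nowhere dense set, by finitely many cells $C\subset W$ on which $q_j$ and $T$ are $C^2$ and the ranks of $Dq_j$, $\partial_yq_j$, and $A_j$ are constant. We call these cells *regular*. On them $Dq_j\ne0$, by Lemma 3.2. Define

$$\Gamma=E\cup\bigcup\bigl\{\overline{q_j(C)}\ \big|\ C\text{ regular},\ \operatorname{rank}Dq_j=1\text{ on }C\bigr\}.$$

This is a closed tame set of dimension at most one. The next theorem says that, locally, the values of $F$ outside $\Gamma$ enter the formula linearly.

THEOREM 3.3. *Assume* (3.1). *Let $C$ be a regular cell, and let $J$ be the set of indices $j$ with $\operatorname{rank}A_j\ge2$ on $C$. For $j\in J$, the map $q_j$ depends only on $z$ in $C$, and $A_j=c_j(z)Dq_j(z)^T$ with $c_j$ continuous and positive. If the run of $F\in\mathcal F(E)$ at $z$ lies in $C$ and $\psi$ is a $C^1$ map that vanishes on $\Gamma$, then*

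$$\frac d{dt}G_{F+t\psi}(z)\Big|_{t=0}=\sum_{j\in J}c_j(z)Dq_j(z)^T\psi(q_j(z)). \tag{3.2}$$

*Proof.* Fix $(z,y)\in C$. Call $\xi=(d,h_1,\dots,h_k)\in\mathbb R^N\times(\mathbb R^n)^k$ *admissible* if

$$\langle h_j,Dq_j\,\xi\rangle>0,\qquad j=1,\dots,k. \tag{3.3}$$

Recall that $Dq_j\,\xi$ involves only $d,h_1,\dots,h_{j-1}$. If the first $j$ inequalities hold, where $0\le j\le k$, then

$$(d,h_1,\dots,h_j,0,\dots,0)\text{ is a limit of admissible vectors.} \tag{3.4}$$

Indeed, a small perturbation makes $Dq_{j+1}\xi\ne0$. We take $h_{j+1}$ to be a small positive multiple of this vector and continue. In particular, the admissible vectors form a nonempty open set whose components $d$ are dense in $\mathbb R^N$.

*Step 1.* Let $\xi$ be admissible and $t>0$ small. The pairs given by $(z,y)$, by $(z,y)+t\xi$, and by $E$ together form a strict list. For two pairs with the same index $j$ this follows from (3.3), and for the others from continuity. By Lemma 3.1, both points are runs of one $F\in\mathcal F(E)$. Applying (3.1) and letting $t\to0$, we get

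$$\langle DT\,\xi,d\rangle\ge0. \tag{3.5}$$

*Step 2.* Let $S$ be any linear map with $\langle S\xi,d\rangle\ge0$ for all admissible $\xi$, and let $S_l$ be its block acting on $h_l$. Keep the components $d,h_1,\dots,h_{l-1}$ of an admissible $\xi$ fixed. By (3.4), the linear function $h\mapsto\langle h,S_l^Td\rangle$ is bounded below on the half-space $\langle h,Dq_l\,\xi\rangle>0$. Therefore,

$$S_l^Td\in\mathbb R_+\,Dq_l\,\xi\quad\text{for all admissible }\xi. \tag{3.6}$$

Say that a nonzero matrix $P$ *governs* the index $i$ if $Pd\in\mathbb R_+Dq_i\,\xi$ for all admissible $\xi$. By (3.5) and (3.6), $A_i^T$ governs $i$ whenever $A_i\ne0$.

*Step 3.* Suppose that $P$ governs $i$. We prove two claims.

(a) If $\partial_yq_i=0$, then $P=c\,\partial_zq_i$ with $c>0$.

(b) If $\partial_yq_i\ne0$, then $P$ and $Dq_i$ have rank one. Moreover, every $l$ with $\partial_{y_l}q_i\ne0$ is governed by a matrix with the same kernel as $P$.

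The $2\times2$ minors of the pair $(Pd,\,Dq_i\,\xi)$ vanish on an open set of vectors $\xi$, hence identically. If one of the linear maps $\xi\mapsto Pd$ and $Dq_i$ has rank at least two, unique factorization of polynomials shows that they are proportional. Otherwise, they have the same one-dimensional range.

In case (a), the second alternative gives $P=ua^T$ and $\partial_zq_i=ub^T$, where $\langle a,d\rangle\langle b,d\rangle\ge0$ for a dense set of $d$. So the maps are proportional in both alternatives, and the factor is positive.

In case (b), the maps cannot be proportional, so they have the same one-dimensional range. Step 2 applies to $S=P^TDq_i$. The matrix $S_l^T=(\partial_{y_l}q_i)^TP$ has the same kernel as $P$, and it governs $l$. This proves the claims.

Iterating (b) until (a) applies, we also see that if $A_i$ has rank one, then its range equals the range of $(\partial_zq_l)^T$ for some $l$ with $\partial_yq_l=0$.

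*Step 4.* Let $j\in J$. By Step 3, $\partial_yq_j=0$ on $C$. The fibers of $C$ are connected, so $q_j=q_j(z)$ and $A_j=c_j(z,y)Dq_j(z)^T$, with $c_j>0$ of class $C^1$. For any index $i$ and any $g,h\in\mathbb R^n$, the symmetry of the second derivatives of $T$ gives

$$\langle\nabla_{y_i}c_j,g\rangle\,Dq_j(z)^Th=\partial_{y_j}(A_ig)\,h. \tag{3.7}$$

For fixed $z$ and $g$, the vector $A_i(z,y)g$ stays in a finite union of lines as $y$ varies. If $i\in J$, it is a multiple of $Dq_i(z)^Tg$. If $A_i$ has rank one, the assertion follows from the end of Step 3. Hence the right side of (3.7) has rank at most one as a function of $h$. Since $Dq_j(z)$ has rank at least two, $\nabla_{y_i}c_j=0$. Thus $c_j$ depends only on $z$.

*Step 5.* Let $\dot y$ be the derivative at $t=0$ of the values in the run of $F+t\psi$. Then

$$\dot y_i=\psi(q_i)+DF(q_i)\sum_{l<i}\partial_{y_l}q_i\,\dot y_l.$$

Suppose that $i$ is governed by a matrix of rank one. By Step 3, $Dq_i$ has rank one, so $\psi(q_i)=0$. Every $l$ that contributes to the sum is also governed by a matrix of rank one. By induction, $\dot y_i=0$. Therefore $A_i\dot y_i=0$ for all $i\notin J$. For $j\in J$ we have $\dot y_j=\psi(q_j)$, and (3.2) follows. $\square$

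## 4. The hidden bound.

Theorem 3.3 leaves open the possibility that the coefficients change from one cell to another. This is what happens in dimension one when $F$ is clipped to an interval. We now show that it cannot happen outside $\Gamma$.

Let $\mathcal F_t(E)$ consist of the tame, globally Lipschitz members of $\mathcal F(E)$. We assume that this set is nonempty, since otherwise the next two results are vacuous, and we fix $F^*\in\mathcal F_t(E)$.

LEMMA 4.1. *Under the assumptions of section 3, there is a dense set $Z\subset K^\circ$ with the following property. For each $z\in Z$ there are a finite set $X(z)\subset\mathbb R^n\setminus\Gamma$ and nonzero matrices $A(z,x)$, $x\in X(z)$, such that*

$$G_{\tilde F}(z)-G_F(z)=\sum_{x\in X(z)}A(z,x)\bigl(\tilde F(x)-F(x)\bigr) \tag{4.1}$$

*for all $F,\tilde F\in\mathcal F_t(E)$ that coincide on $\Gamma$.*

*Proof.* We show that every open ball $U\subset K^\circ$ contains a smaller ball on which the assertion holds.

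*Step 1.* Shrinking $U$, we may assume that the projection of each regular cell contains $U$ or misses it. The cells of the first kind provide finitely many maps $q_j(z)$ with $j\in J$. Shrink $U$ so that each of these maps sends $U$ into $\Gamma$ or into its complement, and so that any two are equal everywhere or nowhere on $U$.

Let $\pi_1,\dots,\pi_s$ be the distinct maps among them that avoid $\Gamma$. After a last shrinking, there are tame $C^1$ functions $\chi_1,\dots,\chi_s$ with compact support that vanish on $\Gamma$ and satisfy $\chi_a=\delta_{ab}$ on $\pi_b(U)$. For $z\in U$, the right side of (3.2) takes the form

$$\Lambda_C(z)\psi=\sum_{a=1}^sc_{C,a}(z)D\pi_a(z)^T\psi(\pi_a(z)),$$

where each $D\pi_a(z)$ has rank at least two.

Let $\mathcal X$ be a finite-dimensional space of tame Lipschitz $C^1$ operators that vanish on $E$. We require that it contain the maps $\chi_av$, $v\in\mathbb R^n$. We also require that it contain the maps $p(x)/(1+\|x\|^2)^r$, where $r=k+|E|$ and $p$ is a polynomial map of degree at most $2r$ that vanishes on $E$. The latter maps take arbitrary values at any $k$ distinct points outside $E$.

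Let $\mathcal X_0$ be the subspace of members of $\mathcal X$ that vanish on $\Gamma$. Testing with $\chi_av$ shows that

$$\text{on }\mathcal X_0,\quad\Lambda_C(z)-\Lambda_{C'}(z)\text{ is zero or has rank at least two.} \tag{4.2}$$

Let $\mathcal P$ be the set of strongly monotone members of $F^*+\mathcal X$. It is an open, convex, tame subset of this affine space.

*Step 2.* We claim that the run lies in a regular cell for all $(z,F)\in U\times\mathcal P$ outside a nowhere dense set. We show by induction that

$$\Phi_j:(z,F)\mapsto(z,y_1,\dots,y_j)$$

is a $C^1$ submersion on a dense open set. This is clear for $j=0$. If it holds for $j-1$, then preimages of nowhere dense sets under $\Phi_{j-1}$ are nowhere dense. So, by Lemma 3.2, (T1), and (T2), there is a dense open set on which $q_j$ is $C^1$ near $\Phi_{j-1}(z,F)$ and $q_j\notin E\cup\{q_1,\dots,q_{j-1}\}$. There, perturbations of $F$ that vanish at $q_1,\dots,q_{j-1}$ move $y_j$ in any direction and leave the earlier values fixed. This completes the induction.

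On the resulting dense open set, the points $q_j$ are distinct and outside $E$, so the run lies in $W$. The part of $W$ outside the regular cells is nowhere dense, and the claim follows.

By (T1), for $z$ in a dense subset of $U$, the run lies in a regular cell for all $F$ in a dense open tame subset of $\mathcal P$. Fix such a $z$ and put $g(F)=G_F(z)$. The map $g$ is continuous on $\mathcal P$.

*Step 3.* Consider the slices $\mathcal P\cap(F+\mathcal X_0)$. By (T1), the slices in which the open set just found is dense have dense union in $\mathcal P$. On such a slice, (3.2), (T1), and continuity show that $g$ coincides at each point with one of finitely many distinct affine maps $g_i$, whose linear parts are among the $\Lambda_C(z)$.

By (4.2), two of the $g_i$ agree at most on an affine subspace of codimension at least two. Removing these subspaces leaves a dense connected subset of the slice. It is partitioned by the relatively closed sets $\{g=g_i\}$. Hence $g$ equals a single $g_i$ on the whole slice.

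For each of the finitely many maps $\Lambda=\Lambda_C(z)|_{\mathcal X_0}$, consider the set

$$\{F\in\mathcal P\mid g(F+\psi)=g(F)+\Lambda\psi\ \text{ whenever }\psi\in\mathcal X_0,\ F+\psi\in\mathcal P\}.$$

These sets are closed in $\mathcal P$ and pairwise disjoint, and their union is dense. Since $\mathcal P$ is connected, one of them is all of $\mathcal P$.

*Step 4.* It remains to remove the dependence on $\mathcal X$. Fix $\varepsilon>0$ so small that all the operators $F^*+\varepsilon\chi_ae_i$ are strongly monotone. Define matrices $B_a(z)$ by

$$B_a(z)e_i=\varepsilon^{-1}\bigl(G_{F^*+\varepsilon\chi_ae_i}(z)-G_{F^*}(z)\bigr).$$

They are continuous in $z$ and independent of $\mathcal X$. Given $F$ and $\tilde F$ as in the statement, choose $\mathcal X$ to contain $F-F^*$ and $\tilde F-F^*$. By Step 3,

$$G_{\tilde F}(z)-G_F(z)=\sum_aB_a(z)(\tilde F-F)(\pi_a(z))$$

on a dense subset of $U$, and so on all of $U$ by continuity. Discarding the zero matrices gives (4.1). $\square$

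We can now use boundedness. Let $\mathbb B_R$ denote the closed ball of radius $R$ about the origin.

THEOREM 4.2. *Let $n\ge2$, let $F_0$ be strictly monotone, and let $E_0$ be finite. Consider a scheme for which $G_F$ is monotone and bounded on $K^\circ$ for each $F\in\mathcal F(E_0)$. Then there are a finite set $E\supset E_0$, a closed tame set $\Gamma$ of dimension at most one, and $M>0$ such that $G_F=G_{\tilde F}$ whenever $F,\tilde F\in\mathcal F_t(E)$ coincide on $\mathbb B_M\cup\Gamma$.*

*Proof.* Take $E$ and $\Gamma$ from section 3. By (4.1) and continuity in $z$, it suffices to prove that $\bigcup_{z\in Z}X(z)$ is bounded. Suppose that it is not. We construct operators $F^\nu\in\mathcal F_t(E)$ and radii $R_\nu$, starting from $F^0=F^*$ and a ball $\mathbb B_{R_0}\supset E$.

Given $F^{\nu-1}$ and $R=R_{\nu-1}$, choose $z^\nu\in Z$ and $\bar x\in X(z^\nu)$ with $\|\bar x\|>R$. Define

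$$H(x)=\eta(\|x\|^2-R^2)\,x,\qquad\eta(s)=\frac{s_+^2}{1+s_+^2},\qquad s_+=\max\{s,0\}.$$

This operator is tame, Lipschitz, $C^1$, and monotone. It vanishes on $\mathbb B_R$, and its Jacobian is positive definite outside $\mathbb B_R$.

Take a closed ball about $\bar x$ that misses $\mathbb B_R$, $\Gamma$, and the other points of $X(z^\nu)$. Let $\psi$ be a tame $C^1$ map supported in this ball with $A(z^\nu,\bar x)\psi(\bar x)\ne0$. Scale $\psi$ so that $H+\psi$ is monotone. For all $t>0$, the operators

$$F^{\nu-1}+tH\quad\text{and}\quad F^{\nu-1}+t(H+\psi)$$

belong to $\mathcal F_t(E)$ and coincide on $\Gamma$. By (4.1), their transforms differ at $z^\nu$ by $tA(z^\nu,\bar x)\psi(\bar x)$. So, for large $t$, one of the two operators, which we call $F^\nu$, satisfies $\|G_{F^\nu}(z^\nu)\|\ge\nu$. Choose $R_\nu>R+1$ so that $\mathbb B_{R_\nu}$ contains the $k$ points at which $F^\nu$ is evaluated in its run at $z^\nu$.

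All later operators coincide with $F^\nu$ on $\mathbb B_{R_\nu}$. Therefore the sequence has a $C^1$ limit $F$. Each $F^\nu-F^*$ is monotone, so $F\in\mathcal F(E)$. But $G_F(z^\nu)=G_{F^\nu}(z^\nu)$ for every $\nu$, so $G_F$ is unbounded. This is a contradiction. $\square$

The lower bound follows by placing the solution where the scheme does not see it.

THEOREM 4.3. *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be closed, convex, and unbounded, with nonempty interior. For every compactification procedure in the sense of section 2 and every $\ell>0$, there are strongly monotone, Lipschitz, $C^1$ operators $F$ and $\tilde F$ such that*

(i) *the procedure returns the same scheme for both, and $G_F=G_{\tilde F}$ on $K$;*

(ii) *the unique solutions of $VIP(F,\Omega)$ and $VIP(\tilde F,\Omega)$ are at distance $\ell$.*

*Proof.* Choose Cartesian coordinates $x=(s,w)\in\mathbb R\times\mathbb R^{n-1}$ such that the origin is interior to $\Omega$ and $(1,0)$ is a recession direction. Let

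$$F_0(s,w)=(f_0(s),w),\qquad f_0(s)=s-\sqrt{1+s^2}.$$

Then $f_0<0$ and $f_0'>0$. Given $F_0$, the procedure evaluates it on a finite set $E_0$ and returns a scheme. It returns the same scheme for every member of $\mathcal F(E_0)$. So Theorem 4.2 applies and provides $E$, $\Gamma$, and $M$.

Take $R\ge M$ with $E\subset\mathbb B_R$. Let $\theta$ be a tame $C^1$ function equal to $0$ for $s\le R$ and to $1$ for $s\ge R+1$. Since $n\ge2$, the set $\Gamma$ is nowhere dense. By (T1), there are arbitrarily small $b\in\mathbb R^{n-1}$ for which the line $\mathbb R\times\{b\}$ meets $\Gamma$ in a finite set. Choose one so small that $(0,b)\in\Omega$ and the Jacobian of $(f_0(s),w-\theta(s)b)$ is positive definite for $|s|\le R+1$.

Next, choose $t$ such that $t-5\ell>R+1$ and $I\times\{b\}$ misses $\Gamma$, where $I=[t-5\ell,t+5\ell]$. Let $\chi$ be a tame $C^1$ function with compact support such that $0\le\chi\le1$, $\chi(b)=1$, and $I\times\operatorname{supp}\chi$ misses $\Gamma$. Let $\beta$ be a tame $C^1$ function supported in $I$ with $\beta(t+\ell)=\ell$ and $|\beta'|\le1/2$.

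If $0<5\ell\varepsilon<-f_0(R+1)$, there is a tame $C^1$ function $f$, with derivative between two positive constants, such that $f=f_0$ on $[-R-1,R+1]$ and $f(s)=\varepsilon(s-t)$ for $s\ge t-5\ell$. Define

$$F(s,w)=\bigl(f(s),\,w-\theta(s)b\bigr),\qquad\tilde F(s,w)=F(s,w)-\bigl(\varepsilon\beta(s)\chi(w),\,0\bigr).$$

By the choice of $b$, we have $F\in\mathcal F_t(E)$. For $s\in I$, the quadratic form of $D\tilde F$ at a vector $(a,v)$ is at least

$$\frac\varepsilon2a^2-\varepsilon\kappa|a|\,\|v\|+\|v\|^2,\qquad\kappa=\max|\beta|\cdot\max\|\nabla\chi\|.$$

This form is positive definite for small $\varepsilon$, and then $\tilde F\in\mathcal F_t(E)$ too. The two operators coincide on $\mathbb B_M\cup\Gamma$, which proves (i). They vanish at $(t,b)$ and $(t+\ell,b)$, respectively. Both points lie in $\Omega$, which proves (ii). $\square$

*Remark.* The proof also covers procedures that are defined only for strongly monotone operators, provided that the number of preliminary evaluations has a fixed upper bound. By Lemma 3.1, such a procedure stops on $F_0$ too. Some stopping requirement is necessary. If the solution set is nonempty and bounded, finitely many of the cuts $\langle F(a),x-a\rangle\le0$, with $a$ taken from a dense sequence in $\Omega$, confine it to a bounded subset of $\Omega$. A search of unlimited length therefore finds a bound.

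## 5. Formulas with one evaluation.

For $k=1$, the formulas that preserve monotonicity can be described explicitly under a nondegeneracy condition at one point. Neither tameness nor boundedness is assumed here.

THEOREM 5.1. *Let $q:K^\circ\to\mathbb R^n$ and $T:K^\circ\times\mathbb R^n\to\mathbb R^N$ be continuous. Suppose that, for some $z^0\in K^\circ$, $q$ is $C^1$ near $z^0$, $\operatorname{rank}Dq(z^0)\ge2$, and $T(z^0,\cdot)$ is not constant. If $G_F(z)=T(z,F(q(z)))$ is monotone for every affine monotone $F$, then*

$$q=L/\tau,\qquad T(z,y)=\tau(z)^2Dq(z)^Ty+b(z)\quad\text{on }K^\circ, \tag{5.1}$$

*where $L$ and $\tau$ are affine, $\tau>0$, and $b$ is monotone. Conversely, every formula* (5.1) *transforms monotone operators into monotone operators.*

*Proof.* Formula (5.1) is obtained from (1.2) by the affine substitution $(u,\tau)=(L(z),\tau(z))$ and the addition of $b$. Explicitly,

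$$\langle T(z,y)-b(z),z-z'\rangle=\langle y,\tau(z')L(z)-\tau(z)L(z')\rangle. \tag{5.2}$$

The converse follows as in (2.2).

For the direct statement, note that a strict list of two pairs lies on the graph of an affine operator with a positive semidefinite matrix of rank one. Hence

$$\langle y-y',q(z)-q(z')\rangle>0\ \Longrightarrow\ \langle T(z,y)-T(z',y'),z-z'\rangle\ge0. \tag{5.3}$$

Suppose that $Q=Dq(z)$ exists and has rank at least two. Put $z'=z-td$ in (5.3) and let $t\downarrow0$. We find that $T(z,y)-T(z,y')$ is a nonnegative multiple of $Q^T(y-y')$ whenever the latter is nonzero. If $Q^Ty=Q^Ty'$, comparison with third points shows that this difference is parallel to two independent vectors, so it is zero. Thus $T(z,\cdot)$ is a function of $Q^Ty$ that sends every segment to a parallel segment. By similar triangles,

$$T(z,y)=c(z)Dq(z)^Ty+b(z),\qquad c(z)\ge0, \tag{5.4}$$

where $b=T(\cdot,0)$ is monotone.

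On a small ball $U$ about $z^0$, (5.4) holds with $c$ continuous and positive. We may assume that the gradients of two components $q^1,q^2$ of $q$ are independent there. Put $\alpha_i=c\nabla q^i$. The constant operators $F=\pm te_i$, with $t\to\infty$, give $\langle\alpha_i(z)-\alpha_i(z'),z-z'\rangle=0$. So each $\alpha_i$ is affine with a skew-symmetric matrix.

The field $g\alpha_i$, where $g=1/c$, is a gradient. Regarding $\alpha_i$ as a $1$-form, we have $dg\wedge\alpha_i=-g\,d\alpha_i$ in the sense of distributions. The equations for $i=1,2$ determine $dg$ as $g$ times a smooth form. Hence $c$ and $q$ are smooth on $U$.

Let $\tau=\sqrt c$. The skew-symmetry of $D\alpha_i$ reads

$$\tau\nabla^2q^i+\nabla\tau(\nabla q^i)^T+\nabla q^i(\nabla\tau)^T=0,$$

that is, $\nabla^2(\tau q^i)=q^i\nabla^2\tau$. Differentiating and using the symmetry of third derivatives, we see that every column of $\nabla^2\tau$ is parallel to both $\nabla q^1$ and $\nabla q^2$. Therefore $\nabla^2\tau=0$, and $\tau$ and $L=\tau q$ are affine on $U$. Extend them affinely to $\mathbb R^N$.

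Now take any $z'\in K^\circ$ and put $x'=q(z')$. Let $z\in U$ with $x=q(z)\ne x'$. By (5.3) with $y'=0$, the linear function of $y$ in (5.2) is bounded below on the half-space $\langle y,x-x'\rangle>0$. Thus

$$\tau(z')x-L(z')\in\mathbb R_+(x-x').$$

It follows that $\tau(z')x'-L(z')$ is parallel to $x-x'$. Since $q(U)$ is not contained in a line, we get $L(z')=\tau(z')x'$, and then $\tau(z')\ge0$. A nonzero affine function that is nonnegative on an open set is positive there. So $q=L/\tau$ on $K^\circ$.

The derivative of such a map has constant rank, so (5.4) holds on all of $K^\circ$. As before, the fields $c\nabla q^i$ are affine there. They coincide on $U$ with the affine fields $\tau^2\nabla q^i=\tau\nabla L^i-L^i\nabla\tau$, and hence they coincide everywhere. $\square$

On a simplex, linear problems already force a bound for these formulas.

COROLLARY 5.2. *Under the hypotheses of Theorem 5.1, suppose that $K$ is a polytope and that $G_F$ is bounded for $F(x)=0$ and for $F(x)=x$. Then $q$ is bounded.*

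*Proof.* If $L(v)=0$ at every vertex $v$ with $\tau(v)=0$, then $q(z)$ is a convex combination of the points $L(v)/\tau(v)$ for the other vertices. Otherwise, let $v$ be a vertex with $\tau(v)=0$ and $L(v)\ne0$. Fix $z'\in K^\circ$ and take $F(x)=x$. By (5.2),

$$\langle G_F(z)-b(z),z-z'\rangle=\tau(z')\frac{\|L(z)\|^2}{\tau(z)}-\langle L(z),L(z')\rangle.$$

The right side tends to infinity as $z\to v$, whereas the left side is bounded. $\square$

## 6. Final remarks.

Three properties are desirable in a reduction to a compact set: monotonicity, continuity up to the boundary, and independence of bounds on the solution. The reduction of [2] has the first two, and the model of [1] has the first and the third. By Theorem 4.3, for $n\ge2$ no procedure in the class of section 2 has all three, however many variables and evaluations it uses. Formula (1.1) shows that the condition $n\ge2$ is necessary. Theorems 2.1 and 2.2 show that the obstruction disappears for bounded operators and for polytopes.

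The lower bound concerns reductions to a monotone VIP. It says nothing about merit functions with bounded level sets that are built by other means. It does not cover formulas that are discontinuous or that use derivatives or resolvents of $F$.

Finally, the two operators in Theorem 4.3 are Lipschitz, but the proof of Theorem 4.2 uses the boundedness of $G_F$ for operators of arbitrarily fast growth. Corollary 5.2 avoids this for nondegenerate formulas with one evaluation. We do not know whether several evaluations permit a reduction without bounds when only globally Lipschitz operators are admitted.
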